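# The Exact Error Exponent of the Weighted Lasso Bootstrap

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let the responses follow the linear model

$$Y_i=x_i'\beta_0+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the $n\times p$ design $X$ has nonrandom rows $x_i'$ and $\beta_0$ has $q\ge1$ nonzero entries. In the classical setting, $p$ and $\beta_0$ are fixed, the errors are iid with mean 0 and variance $\sigma^2\in(0,\infty)$, and

$$\sup_i\|x_i\|_2<\infty,\qquad X'X/n\to C\ \text{ with } C \text{ nonsingular}. \tag{2}$$

The Weighted Lasso Bootstrap (WLB) randomizes the Lasso of Tibshirani (1996) in the manner of Newton and Raftery (1994). For $\lambda=\lambda_n>0$, it computes

$$\widehat\beta_n^w\in\arg\min_\beta\ \sum_{i=1}^nW_i(Y_i-x_i'\beta)^2+\lambda\sum_{j=1}^pW_{0j}|\beta_j|, \tag{3}$$

where the $W_i$ are iid $\exp(1)$ and independent of the data. Ng and Newton (2018) take $W_{0j}=1$. Later versions give the penalty either one common weight or $p$ separate weights (Newton, Polson and Xu, 2021; Ng and Newton, 2022). We take these to be further independent $\exp(1)$ variables. Our object is the conditional probability of a selection error,

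$$\pi_n=P\big(\text{no minimizer of (3) has the sign vector of }\beta_0\mid\text{data}\big).$$

Theorem 2.3 of Ng and Newton (2018) asserts that $\pi_n=o(\exp(-n^{2c-1}))$ in the classical setting when $\lambda_n$ has order $n^c$, $1/2<c<1$. It assumes finite fourth moments and the strong irrepresentable condition of Zhao and Yu (2006). Ng and Newton (2022) allow more general weights and polynomially growing $p$, with $q$ fixed, and conclude that $\pi_n\to0$ almost surely, without a rate. Bach (2009) bounds selection errors for resampling versions of the Lasso. We know of no result that identifies the exponent of $\pi_n$.

The closest work on exponents concerns random weights in general. Ganesh and O'Connell (1999), Barbe and Bertail (1995) and Trashorras and Wintenberger (2014) prove asymptotic large deviation principles for posteriors and weighted empirical measures. Belomestny et al. (2023) give very precise finite-sample bounds for one linear statistic of a Dirichlet vector that has enough mass at the extreme values. A selection error, in contrast, is a nonlinear event in the weights, and its logarithmic probability is usually not of order $n$.

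We determine $-\log\pi_n$ for every data set in which the relevant columns are linearly independent, under all three weighting schemes. It equals an empirical likelihood distance $I_n$, up to an error $O(q\log(1+q+I_n)+\log p)$ that does not depend on $n$. We then evaluate $I_n$ for $W_{0j}=1$ and bounded designs. In the classical setting with strong irrepresentability and $q<p$, this gives the exact constant in the rate $n^{2c-1}$. It also shows that this rate holds almost surely if and only if $\mathbb E|\epsilon_1|^{1/(1-c)}<\infty$. Thus the rate asserted in 2018 needs more than four moments when $c>3/4$.

## 2 Error Exponents for WLB

**Notations:** Order the predictors so that $X=[X_{(1)}\ X_{(2)}]$, where $X_{(1)}$ holds the $q$ relevant columns and has rank $q$. Write $X_j$ for the $j$th column of $X$, $\beta_{0(1)}$ for the nonzero part of $\beta_0$, and $s=\operatorname{sgn}(\beta_{0(1)})$. The symbol $\circ$ denotes the entrywise product, $e_j$ a coordinate vector, and $c_0$ an absolute constant that may change between occurrences.

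Collect all random weights in $W\in(0,\infty)^N$, so that $N$ is $n$, $n+1$ or $n+p$. Let $F$ be the set of weight vectors for which no minimizer of (3) has the sign vector of $\beta_0$. Define

$$\phi(x)=x-1-\log x,\qquad J(w)=\sum_{i=1}^N\phi(w_i),\qquad I_n=\inf_{w\in F}J(w).$$

For weights summing to $N$, $J$ is the negative log empirical likelihood ratio (Owen, 2001). We have $I_n<\infty$, because the estimator vanishes when $w_1,\dots,w_n$ are small enough.

**Theorem 2.1. (Finite-Sample Exponent)** *Under each of the three weighting schemes, for all $n$, $p$, $\lambda>0$, all $X$ with $\operatorname{rank}X_{(1)}=q\ge1$, and all responses,*

$$-c_0q\log(1+q+I_n)\ \le\ \log\pi_n+I_n\ \le\ c_0q\log(1+q+I_n)+\log p. \tag{4}$$

*In particular, along any sequence of such data sets with bounded $p$, we have $\pi_n\to0$ if and only if $I_n\to\infty$, and then $-\log\pi_n\sim I_n$.*

From here on, $W_{0j}=1$. Neither term on the right of (4) can be reduced by more than a constant factor.

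**Proposition 2.1.**

*(a) For each $q\ge3$, there are data sets with $p=q+1$, arbitrarily large $I_n$, and $\log\pi_n+I_n\ge(q/7)\log I_n$.*

*(b) There are data sets with $q=1$, arbitrarily large $p$, $I_n\le2\log p$, and $\log\pi_n+I_n\ge(\log p)/26$.*

To evaluate $I_n$, suppose $q<p$ and put $C_{n(11)}=X_{(1)}'X_{(1)}/n$. For $j>q$, let $z_j$ be the residual of $X_j$ after projection on $X_{(1)}$, and let $\varrho_j=X_j'X_{(1)}C_{n(11)}^{-1}s/n$. Index the optimality constraints by $k$, where $k=j$ for $j\le q$ and $k=j\pm$ for $j>q$. Set

$$\begin{aligned}
h_j&=-s_jX_{(1)}C_{n(11)}^{-1}e_j,& d_j&=n|\beta_{0j}|-\tfrac\lambda2s_j(C_{n(11)}^{-1}s)_j-h_j'\epsilon,\\
h_{j\pm}&=\pm z_j,& d_{j\pm}&=\tfrac\lambda2(1\mp\varrho_j)-h_{j\pm}'\epsilon.
\end{aligned}$$

The $d_k$ are the slacks of these constraints at unit weights. With $V_k=\sum_ih_{ki}^2\epsilon_i^2$ and $m_k=\max_i(h_{ki}\epsilon_i)_+$, define, for $d_k>0$,

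$$H_k=\begin{cases}d_k^2/(2V_k),&d_km_k\le V_k,\\ d_k/m_k-V_k/(2m_k^2),&d_km_k>V_k.\end{cases} \tag{5}$$

Here $H_k=\infty$ if $V_k=0$. Put $H_n^*=\min_kH_k$ and $M_n=\max_{i\le n}|\epsilon_i|$. The quantities $p,q,X,\beta_0$ may vary with $n$. Our design condition is that, for a constant $K\ge1$ and all large $n$,

$$\max_{j\le q}\|X_j\|_\infty\le K,\qquad\max_k\|h_k\|_\infty\le K,\qquad\gamma_{\min}(C_{n(11)})\ge1/K, \tag{6}$$

where $\gamma_{\min}$ is the smallest eigenvalue. For fixed $q$, this follows from bounded entries of $X$ and the eigenvalue bound.

**Theorem 2.2. (Explicit Exponent)** *Consider a deterministic sequence of data sets satisfying (6). Suppose that*

$$\lim_{R\to\infty}\limsup_n\frac1n\sum_i\epsilon_i^2\mathbb 1\{|\epsilon_i|>R\}=0, \tag{7}$$

*that for all large $n$*

$$\min_kd_k\ge\lambda/K,\qquad\|X_{(1)}'\epsilon\|_\infty\le K\lambda,\qquad\max_{j>q}V_{j+}\ge n/K, \tag{8}$$

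*and that*

$$\frac{qH_n^*}{n}\Big(1+\frac{H_n^*M_n}{\lambda}\Big)^2\to0. \tag{9}$$

*Then $I_n\sim H_n^*$. If also $q\log(2q)+\log p=o(H_n^*)$, then $-\log\pi_n\sim H_n^*$.*

For random errors we use strong irrepresentability and a nondegeneracy condition: for all large $n$,

$$\max_{j>q}|\varrho_j|\le1-1/K,\qquad\max_{j>q}\|z_j\|_2^2\ge n/K. \tag{10}$$

Under (6) and (10), the following constant is bounded away from 0 and $\infty$:

$$\kappa_n=\min_{j>q}\frac{n(1-|\varrho_j|)^2}{8\sigma^2\|z_j\|_2^2}.$$

**Theorem 2.3. (Exact Rate of Conditional Model Selection Consistency)** *Let $\epsilon_1,\epsilon_2,\dots$ be iid with mean 0 and variance $\sigma^2\in(0,\infty)$. Assume (6) and (10), and let $\lambda_n\asymp n^c$ with $1/2<c<1$. Suppose that*

$$q=o(n^{2-2c}),\qquad q\log(2q)+\log p=o(n^{2c-1}),\qquad\min_{j\le q}\Big\{\frac{n|\beta_{0j}|}{\lambda_n}-|(C_{n(11)}^{-1}s)_j|\Big\}\to\infty.$$

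*(a) If $\mathbb E|\epsilon_1|^{1/(1-c)}<\infty$, then almost surely*

$$\pi_n=\exp\{-(1+o(1))\,\kappa_n\lambda_n^2/n\}.$$

*(b) If $\mathbb E|\epsilon_1|^{1/(1-c)}=\infty$, then almost surely $\liminf_n n^{1-2c}(-\log\pi_n)=0$.*

**Corollary 2.3.1.** *In the classical setting, assume $q<p$ and the first inequality in (10). Then $\kappa_n\to\kappa\in(0,\infty)$, Theorem 2.3 applies whenever $\lambda_n\asymp n^c$ with $1/2<c<1$, and the following hold almost surely.*

*(a) Let $\lambda_n=a\sqrt{n\log\log n}$ with $a>0$. Then $\pi_n\to0$ if $\kappa a^2>1$, and $\limsup\pi_n>0$ if $\kappa a^2<1$.*

*(b) Let $P(|\epsilon_1|>x)=x^{-\alpha+o(1)}$ with $\alpha>2$, and let $\lambda_n\asymp n^c$ with $1/2<c<1$. Then*

$$-\log\pi_n\sim H_n^*=n^{\min(2c-1,\ c-1/\alpha)+o(1)}.$$

*If $c>1-1/\alpha$, then*

$$-\log\pi_n\sim\frac{\lambda_n}2\min_{j>q,\ \pm}\frac{1\mp\varrho_j}{\max_i(\pm z_{ji}\epsilon_i)_+}.$$

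*(c) Let $\mathcal E_n=\sup_{\lambda>0}\{-\log\pi_n(\lambda)\}$. Then $\liminf\mathcal E_n/n>0$ if the error distribution has bounded support, and $\mathcal E_n/n\to0$ otherwise. For Gaussian errors, $\mathcal E_n\asymp n/\sqrt{\log n}$.*

**Discussion on Theorem 2.1:** No distributional, irrepresentability or signal-strength assumption is made. The proof rests on the fact that each optimality constraint is the sign of a determinant of order $q+1$ in which every weight multiplies a rank-one matrix. This makes the relevant changes of measure a low-dimensional family, which yields the upper bound. It also makes the determinant affine in each weight, which yields the lower bound. Dereziński, Liang and Mahoney (2020) use the latter property to compute expected determinants. Our argument relies on the exponential law of the weights, and we make no claim for other laws.

**Discussion on Theorems 2.2 and 2.3:** The first line of (5) describes an error caused by small changes in many weights. In the second line, one large weight on an extreme observation does part of the work. Such linear pieces of a rate function are familiar from weighted sums with outlying coefficients (Bercu, Gamboa and Rouault, 1997; Maïda, Najim and Péché, 2007).

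The proof in Ng and Newton (2018) applies a Gaussian tail bound to a limiting distribution, and so misses this mechanism. For $\lambda_n=\lambda_0n^c$ and $q<p$, their bound $o(\exp(-n^{2c-1}))$ is valid if the moment in Theorem 2.3 is finite and $\kappa\lambda_0^2>1$. It fails if that moment is infinite or $\kappa\lambda_0^2<1$. For example, $t_5$ errors and $c=0.9$ give an exponent $n^{0.7+o(1)}$ rather than $n^{0.8}$.

## 3 Appendix

We first treat Theorem 2.1, with the data fixed and any of the three schemes. Put $r=q+1$ and $Z=W-\mathbf1$. The function $\psi(x)=-x-\log(1-x)$ satisfies $\psi(x)\le x^2/\{2(1-x_+)\}$ for $x<1$. In particular,

$$\mathbb E e^{a'Z}\le e^{\|a\|_2^2}\quad\text{if }\|a\|_\infty\le1/2. \tag{11}$$

The first lemma is the usual sub-gamma calculation (Boucheron, Lugosi and Massart, 2013, Chapter 2).

**Lemma 3.1.** *If $J(w)\le L$, then $a'(w-\mathbf1)\le\sqrt{2L}\,\|a\|_2+L\max_i(a_i)_+$ for every $a$.*

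*Proof.* We may assume $L>0$ and $a\ne0$. Let $m=\max_i(a_i)_+$. Convex duality gives $x(w_i-1)\le\phi(w_i)+\psi(x)$. Hence, for $0<t<1/m$,

$$a'(w-\mathbf1)\le L/t+t\|a\|_2^2/\{2(1-tm)\}.$$

Take $1/t=m+\|a\|_2/\sqrt{2L}$. □

Let $D=\operatorname{diag}(w_1,\dots,w_n)$, let $w_{0(1)}$ be the first $q$ penalty weights, and define

$$b(w)=(X_{(1)}'DX_{(1)})^{-1}\big(X_{(1)}'DY-\tfrac\lambda2w_{0(1)}\circ s\big),$$

$$G_j(w)=-ns_jb_j(w),\qquad G_{j\pm}(w)=\pm X_j'D\{Y-X_{(1)}b(w)\}-\tfrac\lambda2w_{0j}.$$

By the Karush–Kuhn–Tucker conditions, as in Zhao and Yu (2006), $F$ is the union of the $2p-q$ sets $F_j=\{G_j\ge0\}$, $j\le q$, and $F_{j\pm}=\{G_{j\pm}>0\}$, $j>q$.

**Lemma 3.2.** *For each $G=G_k$ there is an $r\times r$ matrix $A(w)=A_0+\sum_{i=1}^Nw_iu_iv_i'$, with leading block $A_{11}=X_{(1)}'DX_{(1)}$, such that $G=A_{22}-A_{21}A_{11}^{-1}A_{12}$.*

*For $w^0>0$, let $\xi=(-b(w^0)',1)'$. Then $A(w^0)\xi=G(w^0)e_r$, and every $w>0$ with $A(w)\xi=A(w^0)\xi$ has $G(w)=G(w^0)$.*

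*Proof.* Take $A_{12}=X_{(1)}'DY-\frac\lambda2w_{0(1)}\circ s$. For $k=j$, take the last row to be $(ns_je_j',0)$. For $k=j\pm$, take it to be $(\pm X_j'DX_{(1)},\ \pm X_j'DY-\frac\lambda2w_{0j})$.

Observation $i$ contributes $w_iu_iv_i'$, where $v_i=(x_{i(1)}',Y_i)'$ and $u_i$ is $(x_{i(1)}',0)'$ or $(x_{i(1)}',\pm x_{ij})'$. A penalty weight affects only the last column, so it too multiplies a matrix of rank at most one.

The first $q$ coordinates of $A(w)\xi$ vanish exactly when $b(w)=b(w^0)$, and in that case the last coordinate is $G(w)$. □

The next proof uses Warren's (1968) theorem in the form given by Goldberg and Jerrum (1995): $M\ge\nu$ real polynomials of degree at most 2 in $\nu$ variables realize at most $(16eM/\nu)^\nu$ sign patterns in $\{-,0,+\}^M$.

**Lemma 3.3.** *If $J\ge L\ge0$ on $F_k$, then $P(W\in F_k)\le(r+L)^{c_0r}e^{-L}$.*

*Proof.* We may assume $L\ge1$. For $a\in(-\infty,1)^N$, put

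$$w_i^a=\frac1{1-a_i},\qquad\ell_a(w)=\sum_i\{a_iw_i+\log(1-a_i)\}.$$

Then $\mathbb Ee^{\ell_a(W)}=1$ and $\ell_a(w^a)=J(w^a)$. The cone

$$\mathcal A=\big\{\big((\theta'u_i)(\xi'v_i)\big)_{i\le N}:\ \theta,\xi\in\mathbb R^r\big\}$$

spans a space $\mathcal L$ of dimension at most $r^2$. Let $\mathcal A_L=\{a\in\mathcal A:\max_ia_i<1,\ J(w^a)\le L\}$.

*Step 1: every $w^0\in F_k$ has $\ell_a(w^0)\ge L$ for some $a\in\mathcal A_L$.* Minimize $J$ over the positive solutions of $A(w)\xi=A(w^0)\xi$, with $\xi$ as in Lemma 3.2. The minimum is attained, because $J$ has compact sublevel sets in $(0,\infty)^N$.

The gradient of $J$ at the minimizer is normal to the constraint set. Therefore the minimizer is $w^a$ for some $a\in\mathcal A$, and $a'w^0=a'w^a$. Lemma 3.2 gives $w^a\in F_k$, so $J(w^a)\ge L$. Choose $t\in(0,1]$ with $J(w^{ta})=L$. Since $a'w^{ta}$ is nondecreasing in $t$,

$$\ell_{ta}(w^0)=\ell_{ta}(w^a)\ge\ell_{ta}(w^{ta})=L.$$

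*Step 2: few coordinates can be large.* The derivative of $\phi(1/(1-x))$ is $x/(1-x)^2$, so $\phi(1/(1-x))\ge\min(x^2,1)/8$. Also $|\log x|\le\phi(x)+1$. Thus every $a\in\mathcal A_L$ satisfies

$$\sum_i\min(a_i^2,1)\le8L,\qquad\max_i|\log(1-a_i)|\le2L. \tag{12}$$

Every index set $T$ has a subset $T_0$ of size at most $r^2$ such that $\max_T|a_i|\le r^2\max_{T_0}|a_i|$ for all $a\in\mathcal L$. To see this, regard the coordinates in $T$ as functionals on $\mathcal L$. Choose among them a basis of their span with maximal volume, and apply Cramer's rule.

Starting from $\{1,\dots,N\}$, remove $\lceil32r^4L\rceil$ such subsets in succession, stopping if no index remains. Their union $B$ has $|B|\le33r^6L$. If $a\in\mathcal A_L$ had $|a_i|>1/2$ for some $i\notin B$, every removed subset would contain a coordinate exceeding $1/(2r^2)$ in absolute value. This contradicts (12). Hence

$$\|a_{B^c}\|_\infty\le1/2,\qquad\|a_{B^c}\|_2^2\le8L\qquad(a\in\mathcal A_L). \tag{13}$$

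*Step 3: discretization.* Let $(o_l)$ be an orthonormal basis of $\{a_{B^c}:a\in\mathcal L\}$. By (11), the event $\Omega_0=\{\max_l|o_l'Z_{B^c}|\le2L\}$ has $P(\Omega_0^c)\le3r^2e^{-L}$.

Put $\delta=1/(33r^6L)$. Partition $\mathcal A_L$ according to the intervals of the grid $\delta\mathbb Z$ that contain the numbers $\log(1-a_i)$, $i\in B$, and $o_l'a_{B^c}$. By (12) and (13), the class of $a$ is determined by the signs of at most $(r+L)^{c_0}$ polynomials of degree at most 2 in $(\theta,\xi)$. There are therefore at most $(r+L)^{c_0r}$ classes.

For each class, define $\bar a$ as follows. On $B^c$ it agrees with a fixed member of the class. For $i\in B$, $\log(1-\bar a_i)$ is the left endpoint of the corresponding grid interval.

Let $a$ belong to the class. On $B$ we have $a_i\le\bar a_i$, so these coordinates contribute at most $|B|\delta\le1$ to $\ell_a(W)-\ell_{\bar a}(W)$. On $B^c$, write the summands of $\ell_a(W)$ as $a_iZ_i-\psi(a_i)$. On $\Omega_0$, the linear parts differ by at most $2Lr^2\delta\le1$. Since $|\psi'(x)|\le2|x|$ on $[-1/2,1/2]$, (13) shows that the remaining parts differ by at most $2\sqrt{8L}\,r\delta\le1$.

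Thus $\{W\in F_k\}\cap\Omega_0$ implies $\ell_{\bar a}(W)\ge L-3$ for some class. By Markov's inequality, each of these events has probability at most $e^{3-L}$. Summing completes the proof. □

**Lemma 3.4.** *Let $T$ and $\widetilde T$ be independent, each with mean 0, identity covariance and log-concave density $f$ on $\mathbb R^m$.*

*(a) For $0<\rho<1$, the density of $(1-\rho)T+\rho\widetilde T$ is at most $(1-\rho)^{-2m}f$.*

*(b) For $0<\delta\le1$, $P(\|T\|_2\le\delta)\ge\frac12\{\delta/(e\sqrt{2m})\}^m$.*

*Proof.* Take $f$ upper semicontinuous, with mode $t_0$. If $z=(1-\rho)t+\rho\tilde t$, log-concavity gives

$$f(t)f(\tilde t)\le f(z)\,f(t_0)^\rho f(\tilde t)^{1-\rho}\le f(z)\,f(\rho t_0+(1-\rho)\tilde t).$$

Integrating over $\tilde t$ and including the Jacobian $(1-\rho)^{-m}$ proves (a).

Fradelizi (1997) proved that a log-concave density with mean 0 satisfies $f(0)\ge e^{-m}\sup f$. Hence $f(\alpha t)\ge e^{-m}f(t)$ for $0\le\alpha\le1$. Take $\alpha=\delta/\sqrt{2m}$ and integrate over $\|t\|_2\le\sqrt{2m}$, a set of probability at least $1/2$. This proves (b). □

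By Prékopa's theorem, marginals of log-concave densities are log-concave. So Lemma 3.4 applies to orthogonal projections of $Z$.

Call a polynomial *multi-affine* if it is affine in each variable. The next lemma adapts the standard Bonami argument (O'Donnell, 2014, Chapter 9).

**Lemma 3.5.** *Let $Q$ be multi-affine of degree at most $r$, and let $U$ have independent exponential coordinates with arbitrary positive means. Then $P\{Q(U)\ge Q(\mathbb EU)\}\ge81^{-r}/4$.*

*Proof.* The variable $S=Q(U)-Q(\mathbb EU)$ has mean 0. It is a multi-affine polynomial in standardized exponentials $Z_i$, for which $\mathbb EZ_i^3=2$ and $\mathbb EZ_i^4=9$.

We show by induction on the number of variables that any such polynomial, centered or not, has $\|S\|_4\le3^r\|S\|_2$. Write $S=S_0+Z_NS_1$, where $\deg S_1\le r-1$, and put $\alpha=\|S_0\|_2$ and $\gamma=\|S_1\|_2$. Hölder's inequality and the induction hypothesis give

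$$\mathbb ES^4\le81^r\big(\alpha^4+\tfrac23\alpha^2\gamma^2+\tfrac8{27}\alpha\gamma^3+\tfrac19\gamma^4\big)\le81^r(\alpha^2+\gamma^2)^2.$$

The lemma is trivial if $S\equiv0$. Otherwise, since $\mathbb ES=0$,

$$P(S\ge0)\ge\frac{(\mathbb E|S|)^2}{4\,\mathbb ES^2}\ge\frac{(\mathbb ES^2)^2}{4\,\mathbb ES^4}\ge\frac{81^{-r}}4.\qquad\square$$

**Lemma 3.6.** *If $w^0\in F_k$ and $L=J(w^0)$, then $P(W\in F_k)\ge(r+L)^{-c_0r}e^{-L}$.*

*Proof.* Put $g=w^0-\mathbf1$. Lemma 3.1 gives $\|g\|_2\le1+2L$. For $\zeta\in\mathbb R^N$, define

$$Q(\zeta)=\det\{A(w^0\circ(\mathbf1+\zeta))-G(w^0)e_re_r'\},\qquad\Psi(\zeta)=\mathbb 1\{Q(\zeta)\ge0\}\,e^{-g'\zeta}.$$

The polynomial $Q$ has degree at most $r$. It is multi-affine, because each variable multiplies a matrix of rank at most one.

If $w=w^0\circ(\mathbf1+\zeta)$ is positive, then $Q(\zeta)=\det A_{11}(w)\{G(w)-G(w^0)\}$. In that case $Q(\zeta)\ge0$ implies $w\in F_k$. Rescaling the exponential variables by $w^0$ therefore gives

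$$P(W\in F_k)\ge e^{-L}\,\mathbb E\Psi(Z). \tag{14}$$

The function $\Psi$ depends on at most $r^2+1$ linear forms in $\zeta$. Take $\rho=1/\{4(r^2+1+L)\}$, so that $\rho\|g\|_2\le1/2$. With $\widetilde Z$ an independent copy of $Z$, Lemma 3.4(a) gives

$$\mathbb E\Psi(Z)\ge\tfrac12\,\mathbb E\Psi\big((1-\rho)Z+\rho\widetilde Z\big). \tag{15}$$

Let $\xi$ be as in Lemma 3.2. The equations $g'\zeta=0$ and $\sum_iw_i^0\zeta_i(v_i'\xi)u_i=0$ define a subspace of codimension at most $r+1$. On this subspace $Q=0$, since $\xi$ lies in the kernel of the matrix defining $Q$. Let $\Pi$ be the orthogonal projection onto its orthogonal complement. By Lemma 3.4(b),

$$P(\|\Pi Z\|_2\le\rho/2)\ge(r+L)^{-c_0r}. \tag{16}$$

Fix $z$ with $\|\Pi z\|_2\le\rho/2$, and put $\mu=-(1-\rho)\Pi z/\rho$. Then

$$\|\mu\|_2\le1/2,\qquad|g'z|\le1/4,\qquad Q((1-\rho)z+\rho\mu)=0.$$

Let $\Omega_z=\{Q((1-\rho)z+\rho\widetilde Z)\ge0\}$. If the variables $1+\widetilde Z_i$ were exponential with means $1+\mu_i$, Lemma 3.5 would give $\Omega_z$ probability at least $81^{-r}/4$. The likelihood ratio of that law to the actual law has second moment $\prod_i(1-\mu_i^2)^{-1}\le4/3$. By Cauchy–Schwarz, $P(\Omega_z)\ge\frac34(81^{-r}/4)^2$.

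A second use of Cauchy–Schwarz, together with (11), yields

$$\mathbb E\Psi((1-\rho)z+\rho\widetilde Z)\ge e^{-1/4}\,\frac{P(\Omega_z)^2}{\mathbb Ee^{\rho g'\widetilde Z}}\ge e^{-c_0r}.$$

Combining this bound with (14)–(16) proves the lemma. □

*Proof of Theorem 2.1.* For the upper bound, apply Lemma 3.3 with $L=I_n$ to each of the fewer than $2p$ sets $F_k$. For the lower bound, apply Lemma 3.6 along points of $F$ at which $J$ tends to $I_n$. Since $r\le2q$, (4) follows. The last assertion is immediate from (4). □

From now on $W_{0j}=1$.

*Proof of Proposition 2.1.* (a) Use $q$ blocks, each made of four cells of $\nu$ observations. For $j\le q$, let $X_j$ indicate block $j$. On the four cells of each block, let $Y$ take the values $(2,0,1,1)$ and let $X_{q+1}$ take the values $(2/L)(0,0,1,-1)$. Set $s=\mathbf1$ and $\lambda=2$.

Write the cell totals of the weights as $S_{jl}=\nu+\sqrt\nu\,\zeta_{jl}$. Then $b_j=1+(S_{j1}-S_{j2}-1)/\sum_lS_{jl}$. As $\nu\to\infty$, uniformly for bounded $\zeta$, we have $b_j\to1$ and

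$$X_{q+1}'D(Y-X_{(1)}b)\to-\frac{\|\zeta^+\|_2^2-\|\zeta^-\|_2^2}{2L},\qquad\zeta_j^\pm=\frac{\zeta_{j1}-\zeta_{j2}\pm(\zeta_{j3}-\zeta_{j4})}2.$$

The $\zeta_j^\pm$ are orthonormal linear forms. Given the totals, the minimum of $J$ is the convex function $\sum_{j,l}\nu\phi(1+\zeta_{jl}/\sqrt\nu)$, which tends to $\|\zeta\|_2^2/2$ locally uniformly. Hence $I_n\to L$.

By the central limit theorem, $\pi_n\to P(|U-\widetilde U|>L)$ for independent $\operatorname{Gamma}(q/2,1)$ variables. This limit is at least

$$P(\widetilde U\le q)\,P(U>L+q)\ge\frac{L^{q/2-1}e^{-L-q}}{2\Gamma(q/2)}.$$

Since $q/2-1>q/7$, it suffices to take $L$ large and then $\nu$ large.

(b) Take $n=3\nu$, $\lambda=\nu$ and $s=1$. Let $X_1$ indicate the last $\nu$ observations, and let $Y=1$ there. Split the others into pairs with responses $(1,-1)$. The irrelevant columns are all $2^\nu$ vectors that equal $(1,1)$ or $(-1,-1)$ on each pair and vanish elsewhere. Then

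$$F=\Big\{\sum_{i>2\nu}w_i\le\nu/2\Big\}\cup\Big\{\sum_{i\le\nu}|w_{2i-1}-w_{2i}|>\nu/2\Big\}.$$

As $\mathbb E|W_1-W_2|=1$, we have $\pi_n\to1$. Lemma 3.1 gives $\nu/2\le2\sqrt{\nu J}+J$ on $F$. Hence $\nu/25\le I_n\le\nu\phi(1/2)$. Since $p=2^\nu+1$, the claim follows for large $\nu$. □

We turn to Theorem 2.2. The symbol $K'$ denotes a constant depending only on $K$.

**Lemma 3.7.** *Assume (6). If $qJ(w)/n\le1/K'$, then for every $k$,*

$$\Big|G_k(w)+d_k-\sum_ih_{ki}\epsilon_i(w_i-1)\Big|\le K'\sqrt{qJ(w)/n}\,\big(\lambda+\|X_{(1)}'D\epsilon\|_\infty\big).$$

*Proof.* Put $\Delta=b(w)-\beta_{0(1)}$ and $f=X_{(1)}\Delta$, so that $X_{(1)}'D(\epsilon-f)=\lambda s/2$. We claim that

$$G_k(w)=\sum_ih_{ki}(w_i-1)(\epsilon_i-f_i)-d_k. \tag{17}$$

For $k=j\pm$, this follows from $X_j'D(\epsilon-f)=z_j'D(\epsilon-f)+\lambda\varrho_j/2$ and $z_j'f=0$. For $k=j$, it follows from $h_j'D(\epsilon-f)=-\frac\lambda2s_j(C_{n(11)}^{-1}s)_j$ and $h_j'f=-ns_j\Delta_j$.

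By (6),

$$\|\Delta\|_1\le\sqrt{Kq/n}\,\|f\|_2,\qquad\|f\|_\infty\le K\sqrt{Kq/n}\,\|f\|_2.$$

Lemma 3.1 with $a_i=-f_i^2$ now gives $f'Df\ge\|f\|_2^2/2$, provided $qJ(w)/n$ is small enough. Since $f'Df=\Delta'(X_{(1)}'D\epsilon-\lambda s/2)$, we obtain

$$\|f\|_2\le K'\sqrt{q/n}\,(\lambda+\|X_{(1)}'D\epsilon\|_\infty).$$

Finally, Lemma 3.1 bounds $|\sum_ih_{ki}f_i(w_i-1)|$ by $K(\sqrt{2J(w)}\|f\|_2+J(w)\|f\|_\infty)\le K'\sqrt{J(w)}\,\|f\|_2$. Substitute this in (17). □

Lemma 3.1 also shows that

$$\|X_{(1)}'D\epsilon\|_\infty\le\|X_{(1)}'\epsilon\|_\infty+K(\sqrt{2L}\,\|\epsilon\|_2+LM_n)\quad\text{if }J(w)\le L. \tag{18}$$

Define

$$\Phi_k(L)=\max_{0\le x\le L}\{\sqrt{2V_kx}+m_k(L-x)\}.$$

**Lemma 3.8.** *Assume (6) and (7), and let $0<L=o(n)$. Uniformly in $k$,*

$$\max_{J(w)\le L}\sum_ih_{ki}\epsilon_i(w_i-1)=\Phi_k(L)+o(\sqrt{nL}).$$

*Proof.* Put $a_i=h_{ki}\epsilon_i$ and fix $\eta>0$. Choose $R$ so that $T=\{i:|\epsilon_i|\le R\}$ satisfies $\sum_{i\notin T}a_i^2\le\eta n$ for all $k$ and all large $n$.

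Apply Lemma 3.1 separately on $T$ and $T^c$. With $x=\sum_T\phi(w_i)$, this gives

$$a'(w-\mathbf1)\le\sqrt{2V_kx}+KRL+\sqrt{2\eta nL}+m_k(L-x)\le\Phi_k(L)+KRL+\sqrt{2\eta nL}.$$

Conversely, let $x$ attain the maximum defining $\Phi_k(L)$. Put $t=\sqrt{2x/(V_k+\eta n)}$ and $w_i=1+ta_i\mathbb 1\{i\in T\}$. Uniformly in $k$, we have $t\to0$ and $V_k=O(n)$. Hence, for large $n$,

$$J(w)\le(1+o(1))t^2V_k/2\le x,\qquad a'(w-\mathbf1)\ge t(V_k-\eta n)\ge\sqrt{2V_kx}-2\sqrt{2\eta nL}.$$

If $m_k>0$, add $L-x$ to a weight with $a_i=m_k$. This raises the sum by $m_k(L-x)$. It raises $J$ by at most $L-x$, because $\phi'<1$. Now let $\eta\downarrow0$, noting that $L=o(\sqrt{nL})$. □

*Proof of Theorem 2.2.* From (5), whenever $V_k>0$,

$$\Phi_k(H_k)=d_k,\qquad\tfrac12\min\Big(\frac{d_k^2}{V_k},\frac{d_k}{m_k}\Big)\le H_k\le\min\Big(\frac{d_k^2}{2V_k},\frac{d_k}{m_k}\Big). \tag{19}$$

If $V_k=0$, then $\Phi_k\equiv0$. Because $d_{j+}+d_{j-}=\lambda$, (8) implies $H_n^*=O(\lambda^2/n)$.

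Fix $t>0$ and let $L=tH_n^*$. By (7)–(9) and (18), the error in Lemma 3.7 is

$$O\big(\sqrt{qH_n^*/n}\,(\lambda+H_n^*M_n)\big)=o(\lambda)$$

on $\{J\le L\}$. Lemma 3.8 then gives, uniformly in $k$,

$$\max_{J(w)\le tH_n^*}G_k(w)=\Phi_k(tH_n^*)-d_k+o(\lambda).$$

If $t<1$, then $\Phi_k(tH_n^*)\le\sqrt t\,\Phi_k(H_n^*)\le\sqrt t\,d_k$ for every $k$. All the maxima are then eventually negative, so $I_n\ge tH_n^*$. If $t>1$, an index attaining $H_n^*$ has $\Phi_k(tH_n^*)\ge\sqrt t\,d_k$, so eventually $I_n\le tH_n^*$. Hence $I_n\sim H_n^*$.

The last assertion follows from (4) and

$$q\log(1+q+I_n)\le q\log(2q)+q\log(1+I_n/q). \tag{20}$$

□

Two further lemmas prepare for Theorem 2.3.

**Lemma 3.9.** *Let the errors be iid with mean 0 and variance $\sigma^2<\infty$. Assume (6) and $\log p=o(n)$. Almost surely, (7) holds and, uniformly over the vectors $h_k$ and the columns $h$ of $X_{(1)}$,*

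$$h'\epsilon=O\big(\sqrt{n\log(np)}\big),\qquad\sum_ih_i^2\epsilon_i^2=\sigma^2\|h\|_2^2+o(n).$$

*Proof.* The strong law gives (7). Truncate the errors at $\tau=\sqrt{n/\log(np)}$. By Bernstein's inequality, each centered truncated sum exceeds a large fixed multiple of $\sqrt{n\log(np)}$ in absolute value with probability at most $2(np)^{-3}$. There are $2p$ sums, so Borel–Cantelli applies. The discarded terms and the centering contribute at most $K(\|\epsilon\|_2^2+n\sigma^2)/\tau$, which has the same order.

For the second estimate, truncate at a fixed level $R$. Hoeffding's inequality and Borel–Cantelli handle the truncated terms. The strong law bounds the rest by $K^2n\{2\mathbb E\epsilon_1^2\mathbb 1(|\epsilon_1|>R)+o(1)\}$. Let $R\to\infty$. □

Put $\delta=(2K)^{-1/2}$, and define

$$T_n=\{i\le n:\max_{j>q}|z_{ji}|\ge\delta\},\qquad\widetilde M_n=\max_{i\in T_n}|\epsilon_i|.$$

Under (6) and (10), $n/K\le K^2|T_n|+n\delta^2$. Thus $|T_n|\ge n/(2K^3)$.

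**Lemma 3.10.** *Assume (6) and $\widetilde M_n>0$. Put $\Lambda=\lambda+\|X_{(1)}'\epsilon\|_\infty$ and $t=2\Lambda/(\delta\widetilde M_n)$. If $qt/n\le1/K'$, then $I_n\le t$.*

*Proof.* If $\mathbf1\in F$, then $I_n=0$. Otherwise $0\le d_{j\pm}\le\lambda$ for every $j>q$. Choose $i$ and $k=j\pm$ with $|\epsilon_i|=\widetilde M_n$ and $h_{ki}\epsilon_i\ge\delta\widetilde M_n$. For $w=\mathbf1+te_i$, we have $J(w)\le t$ and $\|X_{(1)}'D\epsilon\|_\infty\le(1+2K/\delta)\Lambda$. Lemma 3.7 gives

$$G_k(w)\ge2\Lambda-\lambda-K'\sqrt{qt/n}\,\Lambda,$$

which is positive when $qt/n$ is small enough. □

*Proof of Theorem 2.3.* Lemma 3.9 shows that, almost surely and uniformly in $j$,

$$d_{j\pm}=\tfrac\lambda2(1\mp\varrho_j+o(1)),\qquad\min_{j\le q}d_j/\lambda\to\infty,\qquad\|X_{(1)}'\epsilon\|_\infty=o(\lambda). \tag{21}$$

It also gives (7), (8) with a possibly larger constant, and

$$\min_kd_k^2/(2V_k)\sim\kappa_n\lambda^2/n.$$

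(a) The moment condition and Borel–Cantelli give $M_n=o(n^{1-c})$. Hence $\min_kd_k/m_k$ is of larger order than $\lambda^2/n$. An index in the second case of (5) has $H_k\ge d_k/(2m_k)$, so by (19) it cannot attain $H_n^*$ for large $n$. Therefore $H_n^*\sim\kappa_n\lambda^2/n$.

Now $H_n^*M_n/\lambda\to0$ and $qH_n^*/n\to0$, so (9) holds. Theorem 2.2 proves the claim.

(b) Fix an integer $\nu\ge4K^3$ and put $n_l=\nu^l$. For large $l$, the disjoint sets $T_{n_l}\setminus\{1,\dots,n_{l-1}\}$ have at least $n_l/(4K^3)$ elements. The infinite moment implies

$$\sum_ln_lP(|\epsilon_1|>Rn_l^{1-c})=\infty\qquad\text{for every }R>0.$$

By the second Borel–Cantelli lemma, $\limsup\widetilde M_n/n^{1-c}=\infty$ almost surely. Along a subsequence, the number $t$ in Lemma 3.10 is therefore $o(n^{2c-1})$, and $qt/n\to0$. Along that subsequence $I_n=o(n^{2c-1})$, so (4) and (20) give $-\log\pi_n=o(n^{2c-1})$. □

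*Proof of Corollary 2.3.1.* By (2), $z_j=X\gamma_{nj}$ with $\gamma_{nj}\to\gamma_j$. Also $\|z_j\|_2^2/n\to\omega_j>0$, and $\varrho_j$ converges. This gives (6), (10), the convergence of $\kappa_n$, and the remaining hypotheses of Theorem 2.3. Finite variance gives $M_n=o(\sqrt n)$ almost surely.

(a) We use the theorem of Chow and Teicher (1973). If $B_n=\sum_{i\le n}a_i^2\to\infty$ and $a_n^2/B_n=O(1/n)$, then almost surely

$$\limsup_n\ \pm\sum_{i\le n}a_i\epsilon_i\big/\sqrt{2B_n\log\log B_n}=\sigma$$

for either sign. Applied to the columns of $X$ and to $X\gamma_j$, it yields

$$\|X'\epsilon\|_\infty=O(\lambda),\qquad\limsup_n\ \pm z_j'\epsilon/\sqrt{n\log\log n}=\sigma\sqrt{2\omega_j}.$$

If $\kappa a^2>1$, then (8) follows. By (19), $H_n^*\to\infty$ and $H_n^*=O(\log\log n)$, so (9) holds. Theorem 2.2 gives $\pi_n\to0$.

If $\kappa a^2<1$, some $d_{j\pm}$ is negative infinitely often. For those $n$ we have $I_n=0$, and (4) gives $\pi_n\ge(1+q)^{-c_0q}$.

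(b) Borel–Cantelli and the bound

$$P(\widetilde M_n\le x)\le\exp\{-|T_n|P(|\epsilon_1|>x)\} \tag{22}$$

show that $M_n$ and $\widetilde M_n$ are both $n^{1/\alpha+o(1)}$. We have $\delta\widetilde M_n\le\max_{j,\pm}m_{j\pm}$ and $\max_km_k\le KM_n$. Hence (19) and (21) give the stated order of $H_n^*$. Since $H_n^*M_n/\lambda\le n^{o(1)}$ and $H_n^*/n=O(n^{2c-2})$, Theorem 2.2 applies.

If $c>1-1/\alpha$, then $H_n^*=o(\lambda^2/n)$. The minimizing index is then in the second case of (5), and

$$V_k/(d_km_k)\le2H_n^*V_k/d_k^2\to0.$$

Thus $H_n^*\sim\min_kd_k/m_k$. Indices $j\le q$ have $d_j/m_j\ge n^{1-1/\alpha-o(1)}$ and do not attain this minimum. Now use (21).

(c) Take $\lambda=\lambda_0n$ with $\lambda_0>0$ so small that $\liminf\min_kd_k/n>0$. Eventually $M_n\ge\sigma/2$. For small fixed $\eta$, Lemmas 3.1 and 3.7 and (18) give $G_k\le-d_k+O(\sqrt\eta\,n)<0$ on $\{J\le\eta n/M_n\}$. By (4), eventually $\mathcal E_n\ge\eta n/(2M_n)$. This settles the bounded case.

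For unbounded errors, (22) gives $\widetilde M_n\to\infty$. If $\lambda>2\|X'Y\|_\infty$, the unweighted Lasso is zero and $I_n=0$. For all other $\lambda$ we have $\Lambda=O(n)$, so Lemma 3.10 gives $I_n=O(n/\widetilde M_n)$ uniformly in $\lambda$. By (4), $\mathcal E_n=O(n/\widetilde M_n)=o(n)$.

For Gaussian errors, Borel–Cantelli and (22) give $M_n\asymp\widetilde M_n\asymp\sqrt{\log n}$, and the two bounds on $\mathcal E_n$ match. □

## References

Bach, F. (2009), "Model-consistent sparse estimation through the bootstrap," arXiv:0901.3202.

Barbe, P. and Bertail, P. (1995), *The Weighted Bootstrap*, Springer.

Belomestny, D., Ménard, P., Naumov, A., Tiapkin, D., and Valko, M. (2023), "Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms," arXiv:2304.03056.

Bercu, B., Gamboa, F., and Rouault, A. (1997), "Large deviations for quadratic forms of stationary Gaussian processes," *Stochastic Processes and their Applications*, 71, 75–90.

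Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford University Press.

Chow, Y. S. and Teicher, H. (1973), "Iterated logarithm laws for weighted averages," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 26, 87–94.

Dereziński, M., Liang, F., and Mahoney, M. W. (2020), "Exact expressions for double descent and implicit regularization via surrogate random design," *Advances in Neural Information Processing Systems*, 33.

Fradelizi, M. (1997), "Sections of convex bodies through their centroid," *Archiv der Mathematik*, 69, 515–522.

Ganesh, A. and O'Connell, N. (1999), "An inverse of Sanov's theorem," *Statistics & Probability Letters*, 42, 201–206.

Goldberg, P. W. and Jerrum, M. R. (1995), "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, 18, 131–148.

Maïda, M., Najim, J., and Péché, S. (2007), "Large deviations for weighted empirical mean with outliers," *Stochastic Processes and their Applications*, 117, 1373–1403.

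Newton, M. A., Polson, N. G., and Xu, J. (2021), "Weighted Bayesian bootstrap for scalable posterior distributions," *Canadian Journal of Statistics*, 49, 421–437.

Newton, M. A. and Raftery, A. E. (1994), "Approximate Bayesian inference with the weighted likelihood bootstrap," *Journal of the Royal Statistical Society, Series B*, 56, 3–48.

Ng, T. L. and Newton, M. A. (2018), "Weighted Lasso Bootstrap," manuscript.

Ng, T. L. and Newton, M. A. (2022), "Random weighting in LASSO regression," *Electronic Journal of Statistics*, 16, 3430–3481.

O'Donnell, R. (2014), *Analysis of Boolean Functions*, Cambridge University Press.

Owen, A. B. (2001), *Empirical Likelihood*, Chapman & Hall/CRC.

Tibshirani, R. (1996), "Regression shrinkage and selection via the lasso," *Journal of the Royal Statistical Society, Series B*, 58, 267–288.

Trashorras, J. and Wintenberger, O. (2014), "Large deviations for bootstrapped empirical measures," *Bernoulli*, 20, 1845–1878.

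Warren, H. E. (1968), "Lower bounds for approximation by nonlinear manifolds," *Transactions of the American Mathematical Society*, 133, 167–178.

Zhao, P. and Yu, B. (2006), "On model selection consistency of Lasso," *Journal of Machine Learning Research*, 7, 2541–2563.
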